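# The Price of Affine Invariance for Deterministic Least-Squares Methods in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Newton algorithm of Bullins et al. (2021) reduces logistic regression to least-squares problems using a Euclidean trust region. Its practical variant drops the trust region, and is affine-invariant when its subproblems are solved exactly. We determine the cost of this invariance. We consider deterministic methods that, in each round, receive exact first and second moments of the data, reweighted by arbitrary functions of each example's past predictions and quadratic scores, such as leverage. Suppose the features have norm at most $\alpha$ and the minimizer has norm at most $B$. Put $G=\alpha B$ and $L=\log(1/\epsilon)$. For $G\ge32$ and $\epsilon$ below a universal constant, with dimension and sample size unrestricted, the best affine-invariant method reaches error $\epsilon$ in

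$$\Theta\left(\frac{1+|G-L|}{\sqrt G}\;e^{\min\{G,L\}/2}\right)$$

rounds in the worst case. A Euclidean trust region needs only $O(GL)$ rounds. The lower bound covers Newton's method with any step sizes and momentum. The upper bound comes from a new reweighted least-squares algorithm.

## 1 Introduction

Least-squares problems are a useful building block for distributed optimization, since many machines can solve one accurately while communicating only once (Woodworth et al., 2020). Bullins et al. (2021) build on this with FEDSN, which minimizes a quasi-self-concordant objective through a sequence of such problems. Their main example is logistic regression. After absorbing the labels into the features, it reads

$$F(x)=\mathbb E\,\ell(\langle a,x\rangle),\qquad \ell(u)=\log(1+e^{-u}),\tag{1}$$

where $\mathbb E$ averages over a finite data set.

The method they analyze differs from the one they run. FEDSN confines each step to a Euclidean ball, which requires a search over a regularization parameter. FEDSN-LITE omits this search and rescales the step using the Newton decrement. With exact solves, FEDSN-LITE is *affine-invariant*: its predictions do not change under an invertible linear transformation of the features.

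We ask whether any method with this property can keep the guarantee of FEDSN. Among deterministic methods built from reweighted least-squares problems, none can, and we find the best possible guarantee up to universal constants.

**Table 1:** Dimension-free bounds on the number of rounds, with exact solves, for reaching error $\epsilon$ on (1). Here $G=\alpha B$ and $L=\log(1/\epsilon)$, and $\Psi$ is defined in (3). Constants are omitted.

| Method | Rounds | Invariant | Reference |
|---|---|---|---|
| Trust-region Newton | $GL$ | no | Karimireddy et al. (2018); Bullins et al. (2021) |
| Ball acceleration | $G^{2/3}\,\mathrm{polylog}(G/\epsilon)$ | no | Carmon et al. (2020) |
| Preconditioned accelerated gradient | $G/\sqrt\epsilon$ | yes | Böhning and Lindsay (1988) with Nesterov (2004) |
| Algorithm 1 | $\Psi(G,\epsilon)$ | yes | Theorem 2 |
| Deterministic lower bound | $\Psi(G,\epsilon)$ | yes | Theorem 3 |

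### Affine invariance and Newton's method

If $\|a\|\le\alpha$, the Hessian of (1) changes by at most a factor of $e$ over a distance of $1/\alpha$ (Bach, 2010). A trust-region method exploits this by measuring its steps in the same norm. The damped Newton method

$$x_{t+1}=x_t-\eta_t[\nabla^2F(x_t)]^{-1}\nabla F(x_t)\tag{2}$$

does not use that norm to choose its direction. Any guarantee for an invariant method must therefore hold in all Euclidean norms at once. Optimizing $\alpha B$ over these norms leaves only $\max_a|\langle a,x^*\rangle|$, the largest absolute margin at the minimizer. This turns out to be a much weaker promise.

### Our results

Section 2 defines a model in which one round suffices for a Newton step or a weighted least-squares solve. Theorem 3 shows that, for $G\ge32$ and small $\epsilon$, the dimension-free complexity of deterministic affine-invariant methods in this model is of order

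$$\Psi(G,\epsilon):=\frac{1+|G-L|}{\sqrt G}\;e^{\min\{G,L\}/2}.\tag{3}$$

For $L\le G/2$ this is $\Theta(\sqrt{G/\epsilon})$. For $L\ge2G$ it is $\Theta(\sqrt{e^G/G}\,\log(1/\epsilon))$. At $\epsilon=e^{-G}$, invariance raises the cost from $O(G^2)$ to $\Theta(e^{G/2}/\sqrt G)$.

The hard data set is the same for all invariant methods. Hence the lower bound applies to (2) even when the real numbers $\eta_t$ are tuned with full knowledge of the data. It also applies to methods that construct their own trust-region norm from leverage scores.

### Comparison with previous methods

Karimireddy et al. (2018) prove a linear rate for (2) whose constant is exponential in the diameter of the initial sublevel set. They also give an example on which one step of exact line search makes negligible relative progress. Jarre and Toint (2016) show that Newton's method with line search can fail on general strictly convex functions. These results concern particular step rules. Arjevani et al. (2019) bound all deterministic second-order methods on functions with Lipschitz Hessians. Ouyang and Squires (2019) give hard logistic instances for deterministic first-order methods. Like those constructions, ours starts from a chain in the style of Nesterov (2004). We add examples that conceal the links of the chain from every available second moment.

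Known high-accuracy bounds that are polynomial in $G$ either use a given norm (Carmon et al., 2020; Doikov, 2023) or depend on the size of the data. For instance, the number of solves in Adil et al. (2021) grows as the cube root of the sample size.

Our algorithm uses Peaceman–Rachford splitting (Lions and Mercier, 1979), for which Giselsson and Boyd (2017) study the choice of metric. Its weights resemble those of Jaakkola and Jordan (2000). Its smoothing acts like a shrinking logarithmic barrier, which Lin et al. (2021) combine with splitting for linear programs. Our contribution is a restart rule that learns a metric in which the next phase is short.

## 2 Preliminaries

A data set is a finitely supported distribution whose support spans $\mathbb R^d$ and for which (1) has a minimizer $x^*$. The minimizer is then unique. We write $F^*=F(x^*)$ and $s(u)=-\ell'(u)=1/(1+e^u)$. All asymptotic notation hides only universal constants.

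**Assumption 1 (A1).** *We have $\|a\|\le\alpha$ for every example, $\|x^*\|\le B$, and $\alpha B\le G$.*

**Assumption 2 (A2).** *We have $|\langle a,x^*\rangle|\le G$ for every example.*

**Definition 1.** *Each example keeps a record, which is an initially empty list of real numbers. A round has two steps.*

*(a) The method names finitely many vectors $x$ and symmetric matrices $S$. Each example appends the values $\langle a,x\rangle$ and $a^\top Sa$ to its record. The method is told the distribution of the records.*

*(b) The method names finitely many real functions $\phi$ of the record. For each, it is told $\mathbb E[\phi\,a]$ and $\mathbb E[\phi\,aa^\top]$.*

*A method chooses its requests, and its output $\hat x$ after $R\ge1$ rounds, deterministically from $d,G,\epsilon$ and the earlier answers.*

**Definition 2.** *A method is affine-invariant if the following holds for every invertible $T$. When every example $a$ is replaced by $Ta$, each requested or returned vector $x$ becomes $T^{-\top}x$, each $S$ becomes $T^{-\top}ST^{-1}$, and each $\phi$ is unchanged.*

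One round gives $F$, $\nabla F$ and $\nabla^2F$ at any finite set of points. Step (a) also permits exact search over the span of the named vectors. Invariant methods include Newton's method with line search or momentum, the method of Hanzely et al. (2022), the Lewis-weight iteration of Cohen and Peng (2015), and FEDSN-LITE with exact solves and exact decrement. With a finite inner SGD run, FEDSN-LITE is not invariant, and our lower bound does not apply to it.

For invariant methods the two assumptions essentially coincide.

**Lemma 1.** *A1 implies A2. If A2 holds with strict inequality, then for some invertible $T$ the data set $\{Ta\}$ satisfies A1.*

*Proof.* The first claim is Cauchy–Schwarz. The second is trivial if $x^*=0$. Otherwise, let $T$ fix $x^*$ and multiply its orthogonal complement by $\eta>0$. The minimizer remains $x^*$, and $\|Ta\|\,\|x^*\|\to|\langle a,x^*\rangle|$ as $\eta\to0$. ∎

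We will use two divergences,

$$V(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v),\qquad Q(u,v)=(u-v)(\ell'(u)-\ell'(v)),$$

which satisfy $0\le V\le Q$. Put $u^*=\langle a,x^*\rangle$ and $y^*=\ell'(u^*)$. Since $\mathbb E[y^*a]=0$,

$$F(x)-F^*=\mathbb E\,V(\langle a,x\rangle,u^*).\tag{4}$$

## 3 Main results

We begin with the lower bound. A deterministic invariant method must respect every symmetry of the answers it has received. The following structure removes these symmetries one block of coordinates at a time.

**Definition 3.** *A data set is a concealed chain of length $n$ if its coordinates split into blocks $\{0\},C_1,\dots,C_n$ with $j\in C_j$, and its examples split into groups $I_0,\dots,I_n$, such that:*

*(a) Examples in $I_0$ are supported on $\{0,1\}$. For $j\ge1$, examples in $I_j$ have the form $\beta\mathbf e_0+\tilde a$, with one $\beta$ for all groups. Here $\tilde a$ is supported on $C_j\cup\{j+1\}$, or on $C_n$ if $j=n$.*

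*(b) Within each $I_j$, $j\ge1$, the weighted sum of $\tilde a$ is zero and the weighted sum of $\tilde a\tilde a^\top$ is diagonal.*

*(c) The sum $\Sigma$ of these diagonal matrices is positive definite on $C_1\cup\dots\cup C_n$, and $\tilde a^\top\Sigma^{-1}\tilde a$ is the same for all examples outside $I_0$.*

**Lemma 2.** *On a concealed chain of length $R+1$, the output of every affine-invariant $R$-round method has coordinate $\hat x_{R+1}=0$.*

The proof is in Appendix A. To build a hard chain, we join neighboring coordinates by two kinds of examples. Rare examples with large features pull the coordinates together. Frequent examples with smaller features cancel this coupling in the second moment. The frequent examples have large margins at $x^*$, so they affect the loss much less than they affect that moment. Appendix B turns this into the following bound.

**Theorem 1.** *Let $G\ge32$, $R\ge1$ and $1\le\theta\le(G-1)/2$. Define*

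$$A=A(\theta):=\theta\,\big(s(G-1-2\theta)-s(G-1)\big),$$

*and suppose $A\le\theta^2/G^2$. There is a data set of equally weighted examples, with repetitions, that satisfies A1 and on which every affine-invariant $R$-round method has*

$$F(\hat x)-F^*\ge\frac{A}{1000}\exp\left(-\frac{12R\sqrt{GA}}{\theta}\right).$$

We now turn to the algorithm. It runs in phases, each with a smoothing level $\mu\in(0,G]$. Define

$$\delta_\mu(u)=\min\left\{\frac18\tanh\frac{|u|}2,\ \frac{\mu}{|u|}\right\},\qquad g_\mu(u)=\ell'(u)-\operatorname{sgn}(u)\,\delta_\mu(u),\qquad w_\mu(u)=\frac1{1+\mu+|u|},$$

with $\delta_\mu(0)=0$, and

$$\tau(\mu)=15\,\frac{1+G-\lambda}{\sqrt G}\,e^{\lambda/2},\qquad\text{where }\lambda=\min\{G,\log(1/\mu)\}.$$

The function $g_\mu+\frac12$ is odd. For $u>0$ it equals $\max\{\frac38\tanh\frac u2,\ \frac12\tanh\frac u2-\frac\mu u\}$. Hence $g_\mu$ is continuous and increasing.

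In the algorithms, $u_t,r_t,z_t,W$ and $D$ are scalars held separately by each example.

---
**Algorithm 1** RESTARTED-REFLECTIONS$(G,J)$

Set $\mu_k=2^{-k}G$. Phase $0$ returns $\bar x_0=0$ and the one-element list $u_1=0$.

**for** $k=1,\dots,J$ **do**

1. Set $\tau=\tau(\mu_{k-1})$ and $w=w_{\mu_{k-1}}$. Let $\operatorname{avg}$ denote the average over the list $(u_t)$ from phase $k-1$.
2. Set $W=\operatorname{avg}w(u_t)$, $\ D=W/\tau$, and $z_0=W^{-1}\operatorname{avg}\,[\,w(u_t)u_t+\tau\ell'(u_t)\,]$.
3. Phase $k$: $\ (\bar x_k,(u_t))=$ REFLECTED-LEAST-SQUARES$(\mu_k,D,z_0,\lceil8\tau\rceil)$.

**Return:** $\hat x=\sum_{k=0}^J4^k\bar x_k\big/\sum_{k=0}^J4^k$

---
**Algorithm 2** REFLECTED-LEAST-SQUARES$(\mu,D,z_0,n)$

**for** $t=1,\dots,n$ **do**

1. Let $u_t$ be the root of $g_\mu(u)+D(u-z_{t-1})=0$, clipped to $[-G,G]$.
2. Set $r_t=2u_t-z_{t-1}$.
3. Solve $x_t=\arg\min_x\mathbb E\big[D(\langle a,x\rangle-r_t)^2\big]$.
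4. Set $z_t=2\langle a,x_t\rangle-r_t$.

**Return:** $\bar x=\frac1n\sum_tx_t$ and the list $(u_1,\dots,u_n)$

---

Every scalar held by an example is a function of its past predictions. Each least-squares solve therefore takes one round, and the method is affine-invariant.

We measure progress with

$$P_\mu(u,v)=Q(u,v)+\mu+\delta_\mu(u)|v|.$$

The next lemma, proved in Appendix C, collects the properties of the logistic loss that we need.

**Lemma 3.** *Let $G\ge1$, $0<\mu\le G$, $u,v\in[-G,G]$ and $\xi\in\mathbb R$. Write $P=P_\mu(u,v)$ and $w=w_\mu(u)$. Then:*

*(a) $(u-v)(g_\mu(u)-\ell'(v))\ge\frac12P-\frac32\mu$.*

*(b) $(\ell'(u)-\ell'(v))^2/w\le P$.*

*(c) $w\,(u-v)^2\le\tau(\mu)^2P$.*

*(d) $V(u+\xi,v)\le\frac32(P+w\xi^2)$.*

Parts (b) and (c) explain the choice $D=W/\tau$. In this metric, the squared errors in the margins and in the loss derivatives are both at most $\tau$ times the progress measure. The following lemma then shows that $O(\tau)$ solves suffice for a phase. We write $\|z\|_D^2=\mathbb E[Dz^2]$.

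**Lemma 4.** *Let $G\ge1$ and assume A2. Run Algorithm 2 with $0<\mu\le G$ and $D>0$, and put $Z=\|z_0-u^*-y^*/D\|_D^2$. Then*

$$\frac1n\sum_{t=1}^n\mathbb E\,P_\mu(u_t,u^*)\le3\mu+\frac Z{2n},\qquad\Big\|\langle a,\bar x\rangle-\frac1n\sum_{t=1}^nu_t\Big\|_D^2\le\frac{Z+3n\mu}{n^2}.$$

**Theorem 2.** *Let $G\ge1$ and $0<\epsilon\le1$, and assume A2. With $J=\lceil\log_2(45G/\epsilon)\rceil$, Algorithm 1 returns $\hat x$ with $F(\hat x)-F^*\le\epsilon$ after $O(\Psi(G,\epsilon))$ exact least-squares solves.*

Both are proved in Appendix D. Choosing $\theta$ in Theorem 1 now gives our main result, proved in Appendix E.

**Theorem 3.** *There is a universal $\epsilon_0>0$ such that the following holds for $G\ge32$ and $0<\epsilon\le\epsilon_0$. The least $R$ for which an affine-invariant $R$-round method (Definitions 1 and 2) has error at most $\epsilon$ on every data set satisfying A1, in every dimension, is $\Theta(\Psi(G,\epsilon))$.*

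### Comparison with trust regions and accelerated gradient descent

For completeness, we recall the trust-region argument of Karimireddy et al. (2018). Assume A1 with $G\ge1$. At a point with $\|x\|\le B$, minimize

$$m(\Delta)=\langle\nabla F(x),\Delta\rangle+\tfrac e2\,\Delta^\top\nabla^2F(x)\Delta$$

subject to $\|\Delta\|\le1/\alpha$ and $\|x+\Delta\|\le B$. Hessian stability gives $F(x+\Delta)-F(x)\le m(\Delta)$ on this set. For the feasible step $\Delta_0=(x^*-x)/(2G)$, it also gives

$$m(e^{-2}\Delta_0)\le e^{-2}\big(F(x+\Delta_0)-F(x)\big)\le-\frac{F(x)-F^*}{2e^2G}.$$

Starting from $0$, this method needs $O(GL)$ rounds of Definition 1 for $L\ge1$. The exponential cost in Theorem 3 is therefore due to invariance.

A classical invariant alternative uses the bound $\nabla^2F\preceq\frac14\mathbb E[aa^\top]$ (Böhning and Lindsay, 1988). Accelerated gradient descent in this metric takes $O(G/\sqrt\epsilon)$ rounds. For $L\le G/2$, Algorithm 1 improves this bound by a factor of $\sqrt G$, and Theorem 3 shows that the improvement is optimal in our model.

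## 4 Future work

Our lower bound does not cover methods that query random directions and are invariant only in distribution. Our upper bound counts exact solves, and an analysis with stochastic solves remains to be done. Finally, Algorithm 1 keeps a state for each example. For deterministic invariant methods that see only $F$, $\nabla F$ and $\nabla^2F$, the lower bound still holds, but for $L\le G/2$ we know only that the complexity lies between $\sqrt{G/\epsilon}$ and $G/\sqrt\epsilon$.

## A Proof of Lemma 2

Let $U_t$ be the coordinate subspace of $C_t\cup\dots\cup C_{R+1}$, and let $\Sigma_t$ be the restriction of $\Sigma$ to it. Let $\mathcal T_t$ be the group of maps that act as $\Sigma_t^{1/2}O\Sigma_t^{-1/2}$ on $U_t$, with $O$ orthogonal, and as the identity on the other coordinates. Since $\Sigma$ is diagonal, $\mathcal T_{t+1}\subseteq\mathcal T_t$.

We prove the following claim by induction on $t\le R+1$:

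> For every $T\in\mathcal T_t$, the runs on $\{a\}$ and $\{Ta\}$ receive identical answers in all rounds before round $t$.

For $t=1$ there is nothing to prove. Assume the claim for some $t\le R$.

By determinism, the two runs name the same vectors and matrices through round $t$. By invariance, each of these satisfies $T^\top x=x$ and $T^\top ST=S$ for all $T\in\mathcal T_t$. Taking $O=-I$ shows that $x$ vanishes on $U_t$ and that $S$ has no entries between $U_t$ and the other coordinates. If $S_t$ is the block of $S$ on $U_t$, then $\Sigma_t^{1/2}S_t\Sigma_t^{1/2}$ commutes with every orthogonal matrix. So $S_t$ is a multiple of $\Sigma_t^{-1}$.

By parts (a) and (c) of Definition 3, all examples in $I_t\cup\dots\cup I_{R+1}$ thus have the same record in round $t$. Each requested $\phi$ takes a single value $\phi_0$ on them.

Now fix $T\in\mathcal T_{t+1}$. By invariance, the records and the functions $\phi$ agree in the two runs. It remains to compare the moments.

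- Examples in $I_0,\dots,I_{t-1}$ vanish on $U_{t+1}$, so $Ta=a$ for them.
- By part (b), the remaining examples contribute a multiple of $\mathbf e_0$ to $\mathbb E[\phi a]$. To $\mathbb E[\phi aa^\top]$ they contribute a diagonal matrix whose block on $U_{t+1}$ is $\phi_0\Sigma_{t+1}$.

None of these contributions changes when $a$ is replaced by $Ta$. This proves the claim for $t+1$.

For $t=R+1$, the two runs have the same output. Invariance gives $T^\top\hat x=\hat x$ for all $T\in\mathcal T_{R+1}$. Taking $O=-I$ gives $\hat x_{R+1}=0$. ∎

## B Proof of Theorem 1

We work with unnormalized weights and divide by their total at the end.

**Step 1: Parameters.** Put $\beta=G-1-\theta\ge\theta$, so that $A=\theta(s(\beta-\theta)-s(\beta+\theta))$. For $v,t\ge0$,

$$s(v+t)\le\frac{2\,s(v)}{1+e^t}.\tag{5}$$

Taking $v=\beta-\theta$ and $t=2\theta\ge2$ gives

$$\tfrac12\,\theta\,s(\beta-\theta)\le A\le\theta\,s(\beta-\theta).\tag{6}$$

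Define $\nu,\kappa>0$ by

$$\beta\nu\,\big(\tfrac12-s(\beta+1)\big)=A,\tag{7}$$

$$\nu\beta(\beta+1)\big(\kappa^2-\tfrac14\big)=\theta^2/2.\tag{8}$$

Since $s(\beta+1)\le\frac14$ and $A\le\theta^2/G^2\le\frac14$, we have $\beta\nu\le4A\le1$. Hence $\kappa^2\ge\theta^2/(8AG)\ge G/8\ge4$.

Put $q=(\kappa-1)/(\kappa+1)$ and $m_j=q^{j-1}/(\kappa+1)$. Then $\sum_{j\ge1}m_j=\frac12$, and

$$\log\frac1q\le\frac2{\kappa-1}\le\frac4\kappa\le\frac{12\sqrt{GA}}\theta.\tag{9}$$

**Step 2: The core data set.** We use coordinates $0,\dots,R+1$. For $1\le j\le R$, let

$$\mathbf c_j=\tfrac12(\mathbf e_j+\mathbf e_{j+1}),\qquad\mathbf d_j=\mathbf c_j+\kappa(\mathbf e_j-\mathbf e_{j+1}).$$

The examples are listed below. A row with $\pm$ contains two examples, each of the stated weight.

| Group | Example | Weight | Margin at $\mathbf 1$ |
|---|---|---|---|
| $I_j$, $1\le j\le R$ | $\beta\mathbf e_0\pm\theta\mathbf c_j$ | $m_j$ | $\beta\pm\theta$ |
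| $I_j$, $1\le j\le R$ | $\beta\mathbf e_0-\beta\mathbf d_j$ | $\nu m_j$ | $0$ |
| $I_j$, $1\le j\le R$ | $\beta\mathbf e_0+\mathbf d_j$ | $\beta\nu m_j$ | $\beta+1$ |
| $I_{R+1}$ | $\beta\mathbf e_0\pm\theta\mathbf e_{R+1}$ | $q^R$ | $\beta\pm\theta$ |
| $I_0$ | $\mathbf e_1$ | $A/s(1)$ | $1$ |
| $I_0$ | $\mathbf e_0$ | $1$ | $1$ |
| $I_0$ | $-\mathbf e_0$ | $(s(1)+\Gamma)/s(-1)$ | $-1$ |

Here $\Gamma$ is the sum of $\text{weight}\cdot\beta\cdot s(\text{margin})$ over all examples outside $I_0$.

Part (a) of Definition 3 holds with $C_j=\{j\}$. The weighted sums of $\tilde a$ vanish by inspection. For $1\le j\le R$, the second moment of $\tilde a$ in $I_j$ is

$$m_j\big(2\theta^2\mathbf c_j\mathbf c_j^\top+\nu\beta(\beta+1)\mathbf d_j\mathbf d_j^\top\big),$$

whose off-diagonal entry is zero by (8). The second moment in $I_{R+1}$ is also diagonal. So part (b) holds. We arrange part (c) in Step 5.

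We next bound the total weight. The examples with margins $\beta\pm\theta$ have total weight at most $3$. By (6), each satisfies

$$\beta\,s(\text{margin})\le2\beta A/\theta\le2\beta\theta/G^2\le\tfrac12.$$

Each of the other two types outside $I_0$ has total weight at most $\frac12$ and contributes at most $\frac14$ to $\Gamma$. Thus $\Gamma\le2$. The three weights in $I_0$ are then at most $1$, $1$ and $4$, so the total weight is at most $10$.

**Step 3: The minimizer.** Consider the gradient at $\mathbf 1$ in coordinates $1,\dots,R+1$. By (7), group $I_j$ with $1\le j\le R$ contributes

$$Am_j(\mathbf c_j+\mathbf d_j)=A\,(q^{j-1}\mathbf e_j-q^j\mathbf e_{j+1}).$$

Group $I_{R+1}$ contributes $Aq^R\mathbf e_{R+1}$, and $I_0$ contributes $-A\mathbf e_1$. The sum telescopes to zero. Coordinate $0$ of the gradient vanishes by the choice of the last weight.

The examples span the space, so $\mathbf 1$ is the unique minimizer. All its margins lie in $[-1,G-1]$.

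**Step 4: The error.** Let $x$ have $x_{R+1}=0$. All terms in (4) are nonnegative, so it suffices to bound one of them.

Suppose $|x_0-1|\ge\theta/(2\beta)$. Since $\theta/(2\beta)\le\frac12$ and $\ell''\ge\frac17$ on $[\frac12,\frac32]$, the example $\mathbf e_0$ contributes

$$V(x_0,1)\ge\frac{\theta^2}{56\beta^2}\ge\frac A{56}.$$

Otherwise, put $v=\beta-\theta$. The example $\beta\mathbf e_0-\theta\mathbf e_{R+1}$ has weight $q^R$ and margin $\beta x_0\ge v+\theta/2$. By (5), $s(v)-s(v+t)\ge s(v)/9$ for $t\ge\frac14$. With (6), this gives

$$V(\beta x_0,v)\ge\int_{1/4}^{\theta/2}\big(s(v)-s(v+t)\big)\,dt\ge\frac{\theta\,s(v)}{36}\ge\frac A{36}.$$

After normalizing the weights, we obtain

$$\min_{x:\,x_{R+1}=0}F(x)-F^*\ge\frac{Aq^R}{560}.\tag{10}$$

**Step 5: Rational weights and equal leverage.** The core objective is strictly convex and coercive. Its minimizer and the left side of (10) therefore vary continuously under small changes of the features and weights, including the addition of fixed examples with small weight. We make two such changes. We take them small enough that all optimal margins remain strictly below $G$ in absolute value and the left side of (10) remains at least $Aq^R/1000$, with the original $A$ and $q$.

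First, replace $\beta,\theta,\kappa$, the $m_j$, the common weight in $I_{R+1}$ and the weights in $I_0$ by nearby rationals. Redefine $\nu$ by (8). Parts (a) and (b) of Definition 3 still hold, and all weights $p_i$ and all features are rational.

Second, let $h_i=\tilde a_i^\top\Sigma^{-1}\tilde a_i$ for the examples outside $I_0$, and take a large integer $\Lambda>\max_ih_i$. Add to each $I_j$, $j\ge1$, one example $\beta\mathbf e_0$, for which $h_i=0$. Choose its weight in $(0,1/\Lambda]$ so that

$$k_j:=\sum_{i\in I_j}p_i(\Lambda-h_i)$$

is an integer. These new weights are rational, and their total is at most $(R+1)/\Lambda$.

Now add $k_j$ new coordinates to $C_j$, with basis vectors $\mathbf e_{j,1},\dots,\mathbf e_{j,k_j}$. Replace each example $a_i$ in $I_j$ by the $2k_j$ examples

$$a_i\pm\sqrt{\Lambda-h_i}\;\mathbf e_{j,k},\qquad k=1,\dots,k_j,$$

each of weight $p_i/(2k_j)$. Parts (a) and (b) are preserved, and every new diagonal entry of $\Sigma$ equals $1$. Every example outside $I_0$ now has $\tilde a^\top\Sigma^{-1}\tilde a=h_i+(\Lambda-h_i)=\Lambda$. So the data set is a concealed chain.

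By convexity and the symmetric signs, setting the new coordinates of $x$ to zero cannot increase the loss. This last operation therefore changes neither the optimal margins nor the left side of (10).

The weights are rational, so repeating examples makes them equal. Lemma 2 and (9) give the stated error for every invariant method. Finally, Lemma 1 transforms the data to satisfy A1, and this does not change the error of an invariant method. ∎

## C Proof of Lemma 3

We first bound the secant slope $\sigma(u,v)=(\ell'(u)-\ell'(v))/(u-v)$, for $u\ne v$.

**Upper bound.** For all real $u\ne v$,

$$\sigma(u,v)\le\frac1{1+|u|}.\tag{11}$$

By symmetry, assume $u\ge0$. If $u\le3$, use $\ell''\le\frac14$. For $u>3$ there are three cases.

- If $v\ge0$, concavity of $\ell'$ on $[0,\infty)$ gives $\sigma(u,v)\le\sigma(u,0)\le1/(2u)$.
- If $-1\le v<0$, the numerator is at most $s(-1)<\frac34$, so $\sigma(u,v)\le3/(4u)$.
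- If $v<-1$, the numerator is at most $1$ and the denominator exceeds $1+u$.

Each case gives (11).

**Lower bound.** For $\lambda>0$ and $u,v\in[-\lambda,\lambda]$,

$$\frac{(u-v)^2}{1+|u|}\le\frac{12e^\lambda}{1+\lambda}\,Q(u,v).\tag{12}$$

Assume $r=|u-v|>0$. Put $m=(|u|+|v|-r)/2$ and $t=\lambda-m$. Then $0\le m\le|u|$ and $r\le2t$. Also,

$$\sigma(u,v)=\frac{\sinh(r/2)}{2r\cosh(u/2)\cosh(v/2)}\ge\frac{(1-e^{-r})\,e^{-m}}{4r}\ge\frac{e^{-m}}{4(1+r)}.$$

Using $(1+m)(1+t)\ge1+\lambda$, we get

$$\frac1{(1+|u|)\,\sigma(u,v)}\le\frac{8(1+t)e^m}{1+m}\le8(1+t)^2e^{-t}\,\frac{e^\lambda}{1+\lambda}.$$

Since $(1+t)^2e^{-t}\le4/e$, this proves (12).

Below we write $Q=Q(u,v)$, $\delta=\delta_\mu(u)$ and $\tau=\tau(\mu)$.

**Part (a).** The left side equals $Q-\delta|u|+\delta\operatorname{sgn}(u)v$, and $\delta|u|\le\mu$. If $uv\ge0$, the last term is $\delta|v|$. If $uv<0$, then $Q\ge\frac12|v|\tanh(|u|/2)\ge4\delta|v|$. In both cases the left side is at least

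$$\tfrac12Q+\delta|v|-\mu\ge\tfrac12P-\tfrac32\mu.$$

**Part (b).** By (11) and $|\ell'(u)-\ell'(v)|\le1$,

$$(\ell'(u)-\ell'(v))^2/w_\mu(u)\le Q(u,v)+\mu\qquad\text{for all real }u,v.\tag{13}$$

The right side is at most $P$.

**Part (c).** Let $\lambda=\min\{G,\log(1/\mu)\}$.

*Case $\lambda\le G/2$.* If $|u|\ge1$, then $\mu w\le\min\{1,\mu/|u|\}\le18\delta$, because $\frac18\tanh\frac12>\frac1{18}$. Hence $\mu w|u-v|\le\mu+18\delta|v|$.

If $|u|<1$, then $|u-v|\le1+10Q$, because $\ell''>\frac1{10}$ on $[-2,2]$. Hence $\mu w|u-v|\le\mu+10Q$.

Either way, $\mu w|u-v|\le18P$. Since $|u-v|\le2G$ and $\tau^2\ge225G/(4\mu)$, we conclude that $w(u-v)^2\le36GP/\mu\le\tau^2P$.

*Case $\lambda>G/2$.* Let $u',v'$ be $u,v$ clipped to $[-\lambda,\lambda]$. Then $Q(u',v')\le Q$ and $w\le1/(1+|u'|)$. So (12) gives

$$w\,(u'-v')^2\le\frac{24e^\lambda}G\,Q\le\frac{24}{225}\,\tau^2Q.$$

Suppose $|u|\le\lambda/2$. Then $u'=u$, and either $v'=v$ or $|v-v'|\le\lambda\le2|u'-v'|$. Thus $|u-v|\le3|u'-v'|$, and $w(u-v)^2\le\frac{216}{225}\tau^2Q$.

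Suppose instead $|u|>\lambda/2$. Then $w\le4/G$ and $(u-v)^2\le2(u'-v')^2+8(G-\lambda)^2$. Either $\lambda=G$ or $\mu=e^{-\lambda}$, and in both cases $(G-\lambda)^2/G\le\tau^2\mu/225$. Hence

$$w(u-v)^2\le\frac{\tau^2(48Q+32\mu)}{225}\le\tau^2P.$$

**Part (d).** We have the identity

$$V(u+\xi,v)=V(u,v)+(\ell'(u)-\ell'(v))\,\xi+V(u+\xi,u).$$

The first term is at most $Q$. By (b) and Young's inequality, the second is at most $\frac12P+\frac12w\xi^2$. The third is at most $Q':=Q(u,u+\xi)$. By (13) and Young's inequality, $Q'\le\frac12(Q'+\mu)+\frac12w\xi^2$, so $Q'\le\mu+w\xi^2$. Adding the three bounds and using $Q+\mu\le P$ proves (d). ∎

## D Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Put $y_t=D(z_{t-1}-u_t)$, so that $z_{t-1}=u_t+y_t/D$ and $r_t=u_t-y_t/D$. Similarly, put $z^*=u^*+y^*/D$ and $r^*=u^*-y^*/D$.

Let $\Pi$ be the orthogonal projection, in $\|\cdot\|_D$, onto the functions $a\mapsto\langle a,x\rangle$. Then $z_t=(2\Pi-I)r_t$. We have $\Pi u^*=u^*$, and $\Pi(y^*/D)=0$ because $\mathbb E[y^*a]=0$. So $z^*=(2\Pi-I)r^*$. Since $2\Pi-I$ is an isometry,

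$$\|z_t-z^*\|_D^2=\|r_t-r^*\|_D^2=\|z_{t-1}-z^*\|_D^2-4\,\mathbb E[(u_t-u^*)(y_t-y^*)].$$

If $u_t$ was not clipped, then $y_t=g_\mu(u_t)$. If it was clipped to $G$, then $y_t\ge g_\mu(u_t)$ and $u_t\ge u^*$. At $-G$ both inequalities reverse. In all cases, $(u_t-u^*)y_t\ge(u_t-u^*)g_\mu(u_t)$.

Applying Lemma 3(a) and summing over $t$ gives

$$\|z_n-z^*\|_D^2+2\sum_{t=1}^n\mathbb E\,P_\mu(u_t,u^*)\le Z+6n\mu.$$

This proves the first bound.

Next, $z_t-z_{t-1}=2(\langle a,x_t\rangle-u_t)$. The function inside the norm in the second bound therefore equals $(z_n-z_0)/(2n)$. That bound follows from $\|z_n-z_0\|_D^2\le2(Z+6n\mu)+2Z$. ∎

**Proof of Theorem 2.** Let $\operatorname{avg}_k$ denote the average over the list from phase $k$. Define

$$\Phi_k=\mathbb E\operatorname{avg}_kP_{\mu_k}(u_t,u^*),\qquad W_k=\operatorname{avg}_kw_{\mu_k}(u_t),\qquad\xi_k=\langle a,\bar x_k\rangle-\operatorname{avg}_ku_t.$$

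*Progress.* We show by induction that

$$\Phi_k\le6\mu_k\quad(k\ge0),\qquad\mathbb E[W_{k-1}\xi_k^2]\le\tfrac98\,\mu_k\quad(k\ge1).\tag{14}$$

First, $\Phi_0=\mathbb E\,Q(0,u^*)+G\le\frac32G$.

For $k\ge1$, use the notation of step $k$ of Algorithm 1, with averages taken over phase $k-1$. Put

$$b_t=w(u_t)(u_t-u^*)+\tau\,(\ell'(u_t)-y^*).$$

Then $z_0-z^*=W^{-1}\operatorname{avg}b_t$. By Cauchy–Schwarz and Lemma 3(b) and (c),

$$D(z_0-z^*)^2=\frac{(\operatorname{avg}b_t)^2}{\tau W}\le\frac1\tau\operatorname{avg}\frac{b_t^2}{w(u_t)}\le4\tau\operatorname{avg}P_{\mu_{k-1}}(u_t,u^*).$$

Hence $Z\le4\tau\Phi_{k-1}\le48\tau\mu_k$. Since $n\ge8\tau$, Lemma 4 gives $\Phi_k\le6\mu_k$ and

$$\mathbb E[W_{k-1}\xi_k^2]=\tau\|\xi_k\|_D^2\le\Big(\frac{48}{64}+\frac38\Big)\mu_k.$$

This proves (14).

*The output.* The discrepancy $\xi_k$ is small in the metric from phase $k-1$, so we pair it with the iterates of that phase. Let $\omega_k=4^k/\sum_{j=0}^J4^j$. We have $\xi_0=0$, and we set $\xi_{J+1}=0$. Then

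$$\langle a,\hat x\rangle=\sum_{k=0}^J\omega_k\operatorname{avg}_k(u_t+4\xi_{k+1}).$$

By (4), convexity of $V(\cdot,u^*)$, Lemma 3(d) and (14),

$$F(\hat x)-F^*\le\frac32\sum_{k=0}^J\omega_k\big(\Phi_k+16\,\mathbb E[W_k\xi_{k+1}^2]\big)\le\frac{45}2\sum_{k=0}^J\omega_k\mu_k\le45\mu_J\le\epsilon.$$

*The number of solves.* For $\mu\le G$ we have $\tau(\mu)\ge1$, so the number of solves is at most $9\sum_{k<J}\tau(\mu_k)$. The numbers $L_k=\log(1/\mu_k)$, $k<J$, are spaced by $\log2$ and are less than $L+4$.

Put $M=\min\{G,L+4\}$. A term with $L_k=M-t$, $t\ge0$, equals

$$\frac{15\,e^{M/2}}{\sqrt G}\,(1+G-M+t)\,e^{-t/2}.$$

These terms sum to $O\big((1+G-M)e^{M/2}/\sqrt G\big)=O(\Psi)$.

All other terms have $G<L_k<L+4$. There are $O(1+|G-L|)$ of them, and each equals $15e^{G/2}/\sqrt G$. They occur only when $G<\min\{G,L\}+4$, so their sum is also $O(\Psi)$. ∎

## E Proof of Theorem 3

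The upper bound follows from Lemma 1 and Theorem 2.

For the lower bound, (6) gives

$$\log A(\theta)=2\theta+\log\theta-G+O(1).\tag{15}$$

It also gives $A((G-1)/2)\ge1$ and $A(1)\le e^{3-G}\le G^{-2}$. We take $\epsilon_0\le1/3000$.

*Case $A(1)\le3000\epsilon$.* By continuity, we can choose $\theta$ with $A(\theta)=3000\epsilon$. By (15), $|G-L|\le3\theta+O(1)$, so $\theta=\Omega(1+|G-L|)$.

Considering $G\le2L$ and $G>2L$ separately shows that $(1+|G-L|)/G\ge1/(2L)$. Thus $\theta^2/G^2=\Omega(L^{-2})$, which exceeds $A=3000e^{-L}$ once $\epsilon_0$ is small enough.

Theorem 1 therefore applies. It gives error at least $3\epsilon/e>\epsilon$ whenever $R\le\theta/(12\sqrt{GA})$. This threshold is $\Omega\big((1+|G-L|)\,e^{L/2}/\sqrt G\big)=\Omega(\Psi)$.

*Case $A(1)>3000\epsilon$.* Apply Theorem 1 with $\theta=1$. The error exceeds $\epsilon$ whenever

$$R<\frac{\log\big(A(1)/(1000\epsilon)\big)}{12\sqrt{G\,A(1)}}.$$

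The numerator is at least $1$, and by (15) it equals $L-G+O(1)$. It is therefore $\Omega(1+|G-L|)$. Since $A(1)\le e^{3-G}$, the threshold is $\Omega\big((1+|G-L|)\,e^{G/2}/\sqrt G\big)=\Omega(\Psi)$. ∎
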